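\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\eldim}{\mathsf{effLdim}}
\newcommand{\etdim}{\mathsf{effTdim}}
\newcommand{\evc}{\mathsf{effVCdim}}
\newcommand{\teamex}{\mathsf{team}_{\mathrm{EX}}}
\newcommand{\teambc}{\mathsf{team}_{\mathrm{BC}}}
\newcommand{\seg}{{\upharpoonright}}
\newcommand{\zero}{\mathbf{0}}

\title{Effective Littlestone Dimension and\\ Identification in the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy and Steifer proved that every function in a class of finite effective Littlestone dimension has a program. We ask whether such a program can be learned from the values of the function. From dimension 2 on, one machine may not suffice. A finite team of machines, one of which must succeed, always does, and we find its worst-case size exactly. At dimension $d\ge1$ it is $2^d-1$ if the guesses must converge to one correct program, and $d$ if they only have to be correct from some point on. Equivalently, the optimal success probabilities of a randomized machine are $1/(2^d-1)$ and $1/d$. The second bound extends to online prediction: there are $d$ computable learners such that, on every realizable sequence, one of them is right in all but finitely many rounds. We also bound the two team sizes by the effective threshold and VC dimensions, respectively.
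\end{abstract}

\section{Introduction}

A class has Littlestone dimension at most $d$ when every Littlestone tree of depth $d+1$ has a leaf that the class does not realize. Delle Rose, Kozachinskiy and Steifer~\cite{DKS} defined the \emph{effective} Littlestone dimension by asking for an algorithm that finds such a leaf. They obtained two contrasting results. A class of effective Littlestone dimension 2 may have no computable online learner with a finite mistake bound. Nevertheless, every member of a class of finite effective Littlestone dimension is computable.

The proof of the second result does not produce a program. It makes non-effective choices at every step of an induction, and it hardwires programs for other members of the class. Can a machine that reads $f(0),f(1),\ldots$ eventually find a program for $f$? If it cannot, how much information is it missing?

These are questions about identification in the limit~\cite{Gold}, which has two standard success criteria~\cite{CaseSmith}. In \emph{explanatory} (EX) identification, the guesses must converge to a single program for $f$. In \emph{behaviourally correct} (BC) identification, all but finitely many guesses must be programs for $f$. The missing information is measured by the size of a \emph{team}~\cite{Smith}, that is, a set of machines of which at least one succeeds on each target. A team of size $n$ amounts to one machine with an $n$-valued hint.

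Our results for classes of effective Littlestone dimension at most $d$, where $d\ge1$, are as follows.
\begin{itemize}
\item A team of $d$ machines suffices for BC-identification. So does a team of $v+1$ machines, where $v$ is the effective VC dimension of~\cite{DKRS}. The same bounds hold for online prediction with finitely many mistakes, where examples come in any order and a failure to halt counts as a mistake (Theorem~\ref{thm_bc}).
\item A team of $2^d-1$ machines suffices for EX-identification (Theorem~\ref{thm_ex}).
\item The bounds $d$ and $2^d-1$ are attained for every $d$, and the bound $v+1$ is attained for every $v$ (Theorem~\ref{thm_lower}). This also determines the optimal success probabilities of randomized machines.
\item In terms of the effective threshold dimension $t$ of~\cite{DKS}, a team of $(t-1)^2+1$ machines suffices for EX-identification, and $\Omega(t\log t)$ machines may be needed (Theorem~\ref{thm_threshold}). We do not close this last gap.
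\end{itemize}

The closest earlier work is by Case, Kaufmann, Kinber and Kummer~\cite{CKKK}. They determined the optimal success probabilities for EX and BC when the machine is given a frequency computation of the target, or a tree of bounded variation, width or rank that has the target as a branch. Variation and width can be unbounded already at Littlestone dimension 1. The rank, which comes from Kummer's proof of the cardinality theorem~\cite{Kummer}, can be bounded in our setting, so the existence of \emph{some} finite team can be extracted from these papers. However, Kummer's Ramsey-type lemma gives a bound that is exponential in $t$, and thus doubly exponential in $d$. Our proofs do not use the rank. Prediction with finitely many mistakes by a single computable learner was studied by Kaloci\'nski and Steifer~\cite{KS}.

\section{Preliminaries}

We write $\N=\{0,1,\ldots\}$ and $[m]=\{1,\ldots,m\}$. A \emph{class} is a subset of $\{0,1\}^\N$, and a \emph{sample} is a finite sequence of pairs $(x,y)\in\N\times\{0,1\}$. For a class $H$ and a sample $S$, let $H_S$ be the set of $f\in H$ that are \emph{consistent} with $S$, meaning that $f(x)=y$ for all pairs of $S$. We call $S$ \emph{$H$-realizable} if $H_S\ne\varnothing$, and we abbreviate $H_{(x,y)}$ to $H^x_y$. The string $f\seg\ell=f(0)\ldots f(\ell-1)$ is identified with the sample $(0,f(0))\ldots(\ell-1,f(\ell-1))$.

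A \emph{Littlestone tree} is a complete binary tree with natural numbers at its inner nodes. Each leaf determines a sample: going from a node with label $x$ to its child number $y\in\{0,1\}$ contributes the pair $(x,y)$. A class $H$ \emph{shatters} a $k$-tuple of numbers if all $2^k$ labelings of the tuple are $H$-realizable. For $i\in[k]$, the \emph{$i$th threshold} on a $k$-tuple is its labeling by $0^{i-1}1^{k-i+1}$. The Littlestone dimension $\ldim(H)$, the VC dimension and the threshold dimension of $H$ are the least $d\ge0$ such that, respectively,
\begin{itemize}
\item every Littlestone tree of depth $d+1$ has a leaf whose sample is not $H$-realizable;
\item every $(d+1)$-tuple has a labeling that is not $H$-realizable;
\item every $(d+1)$-tuple has a threshold that is not $H$-realizable.
\end{itemize}
If a total algorithm must find this leaf, labeling or threshold, we get the effective dimensions $\eldim(H)$, $\evc(H)$ and $\etdim(H)$.

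The VC dimension is at most $\ldim(H)$, and $\ldim(H)$ is the optimal mistake bound of an unrestricted online learner~\cite{Littlestone}. If $H^x_0$ and $H^x_1$ are both non-empty and have Littlestone dimension at least $e-1$, then $\ldim(H)\ge e$. Functions $h_1,\ldots,h_n$ form a \emph{ladder} if for every $j<n$ there is a point where $h_1,\ldots,h_j$ take one value and $h_{j+1},\ldots,h_n$ take the other. By repeated halving, a class containing a ladder of length $2^e$ has Littlestone dimension at least $e$.

An \emph{inference machine} is a total computable map $M$ from binary strings to programs. It \emph{EX-identifies} $f$ if $M(f\seg\ell)$ is one and the same program for $f$ for all large $\ell$. It \emph{BC-identifies} $f$ if $M(f\seg\ell)$ is a program for $f$ for all large $\ell$. We let $\teamex(H)$ be the least number of machines such that each $f\in H$ is EX-identified by one of them, and we define $\teambc(H)$ likewise. A machine that tosses coins identifies $H$ \emph{with probability $p$} if it succeeds on each $f\in H$ with probability at least $p$.

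\begin{prop}[\cite{Pitt}]\label{prop_pitt}
For both EX and BC, and for every $n\ge1$, a class identified by a team of $n$ machines is identified with probability $1/n$. A class identified with probability $p>1/(n+1)$ is identified by a team of $n$ machines.
\end{prop}

A \emph{computable learner} is a partial computable function $L$ that maps a sample and a number to a bit. A \emph{stream} is an infinite sequence $Z$ of pairs from $\N\times\{0,1\}$, and $Z_\ell$ is its prefix of length $\ell$. It is a stream \emph{for $H$} if every $Z_\ell$ is $H$-realizable. We say that $L$ \emph{settles} on $Z$ if, for all large $\ell$, we have $L(Z_\ell,x)=y$ for every pair $(x,y)$ of $Z$. Such a learner halts with the right prediction in all but finitely many rounds, although it may diverge in the other rounds. If $L$ settles on $(0,f(0))(1,f(1))\ldots$, then the machine that maps $\sigma$ to a program for $L(\sigma,\cdot)$ BC-identifies $f$.

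We give $\{0,1\}^\N$ its usual compact topology. A class is \emph{effectively closed} if it consists of the functions that are inconsistent with every sample from some enumerable set. A sequence of classes $(K_n)$ is \emph{uniformly closed} if such sets can be enumerated uniformly in $n$. By compactness, this holds if and only if all $K_n$ are closed and the set of pairs $(n,S)$ such that $S$ is not $K_n$-realizable is enumerable.

We use two observations from~\cite{DKS}, which apply to each of the three dimensions. First, the effective dimension of an effectively closed class equals the ordinary one, because we can wait for a suitable non-realizable sample to be enumerated. Second, a class of effective dimension at most $d$ is contained in an effectively closed class of dimension at most $d$: take all functions that are inconsistent with every sample named by the algorithm. By intersecting such classes, we can keep bounds on several dimensions at once.

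\begin{lem}\label{lem_peel}
Let $d\ge1$. An effectively closed class $H$ with $\ldim(H)\le d$ is the union of a uniformly closed sequence of classes of Littlestone dimension at most $d-1$.
\end{lem}
\begin{proof}
If $H^x_0$ and $H^x_1$ both have dimension at most $d-1$ for some $x$, we take these two classes. Otherwise, for every $x$ there is exactly one bit $c(x)$ with $\ldim(H^x_{c(x)})=d$. The classes $P_x=H^x_{1-c(x)}$ have dimension at most $d-1$ and cover $H\setminus\{c\}$. If $c\notin H$, finitely many of them cover $H$ by compactness, and we take those. If $c\in H$, then $c$ is computable by~\cite[Section 6]{DKS}, and we take $\{c\},P_0,P_1,\ldots$
\end{proof}

All our machines come from the following variant of Gold's identification by enumeration.

\begin{lem}\label{lem_enum}
Let $(K_n)$ be uniformly closed.
\begin{enumerate}
\item[(a)] One machine EX-identifies every $f\in\bigcup_n K_n$ such that each $K_n$ containing $f$ equals $\{f\}$.
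\item[(b)] One computable learner settles on every stream $Z$ with the following two properties: some function in $\bigcup_n K_n$ is consistent with $Z$, and every such function is isolated in each $K_n$ that contains it.
\end{enumerate}
\end{lem}
\begin{proof}
Let $n(S)$ be the least $n$ such that, within $|S|$ steps of the enumeration, no prefix of $S$ is found to be non-realizable by $K_n$. By compactness, $n(Z_\ell)$ converges to the least $n$ such that $K_n$ contains a function consistent with $Z$, whenever there is such an $n$.

For (a), let $p_n$ be the program that, on input $x$, waits until some $(x,y)$ is found to be non-realizable by $K_n$ and outputs $1-y$. If $K_n=\{f\}$, then $p_n$ computes $f$. The machine maps $\sigma$ to $p_{n(\sigma)}$.

For (b), the learner on input $(S,x)$ waits until some $S(x,y)$ is found to be non-realizable by $K_{n(S)}$ and outputs $1-y$. Let $K$ be the class chosen in the limit, and let $E\ne\varnothing$ be the set of its members consistent with $Z$. These members are isolated, so $K\setminus E$ is compact. Hence $K_{Z_\ell}=E$ for all large $\ell$. For such $\ell$ and any pair $(x,y)$ of $Z$, the sample $Z_\ell(x,y)$ is $K$-realizable and $Z_\ell(x,1-y)$ is not.
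\end{proof}

\section{Behaviourally correct identification}

\begin{thm}\label{thm_bc}
Let $\eldim(H)\le d$, where $d\ge1$, and let $\evc(H)\le v$. There are $\min\{d,v+1\}$ computable learners such that, on every stream for $H$, one of them settles. In particular, $\teambc(H)\le\min\{d,v+1\}$.
\end{thm}

We need a version of a standard fact of stability theory, that a type is a majority vote of finitely many elements (see~\cite{Shelah}).

\begin{lem}\label{lem_spread}
Let $f$ be a non-isolated member of a class $K$ of finite Littlestone dimension, and let $\delta>0$. Then there are $r\ge1$ and $g_1,\ldots,g_r\in K\setminus\{f\}$ such that, at every point, at most $\delta r$ of these functions differ from $f$.
\end{lem}
\begin{proof}
Take $h_0,h_1,\ldots\in K\setminus\{f\}$ converging to $f$, and put $q=2^{\ldim(K)+1}$. Colour a $q$-element set of indices red if there is a point where all the corresponding functions differ from $f$, and blue otherwise. By Ramsey's theorem, there is an infinite set $I$ whose $q$-element subsets all have the same colour. If it is blue, any $r\ge q/\delta$ indices from $I$ give the required functions.

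Suppose that it is red. For $j=1,\ldots,q$, first choose a new index $n_j\in I$ such that $h_{n_j}$ agrees with $f$ on $x_1,\ldots,x_{j-1}$. Then choose a point $x_j$ where $h_{n_1},\ldots,h_{n_j}$ all differ from $f$. We get $h_{n_i}(x_j)\neq f(x_j)$ exactly when $i\le j$. Thus $K$ contains a ladder of length $q$, which is impossible.
\end{proof}

\begin{prop}\label{prop_bc}
Let $(P_n)$ be a uniformly closed sequence of classes, each of finite Littlestone dimension and of VC dimension at most $v$. There are $v+1$ computable learners such that, on every stream consistent with a member of $\bigcup_n P_n$, one of them settles.
\end{prop}
\begin{proof}
The $k$th learner looks for $k$-tuples most of which stay shattered after any few values of the target are fixed. This condition is in the spirit of the irreducible classes of Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM}.

For $0\le k\le v+1$, put $\varepsilon_k=3^{k-v-2}$. Let $P$ be one of the classes $P_n$, and let $\mathcal Y$ be a non-empty finite list of $k$-tuples, possibly with repetitions. Call a sample $S$ \emph{bad} if $|S|\le v+1-k$ and more than an $\varepsilon_k$-fraction of the entries of $\mathcal Y$ are not shattered by $P_S$. Define
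\[
K(P,\mathcal Y)=\{f\in P\mid \text{no bad sample is consistent with } f\},
\]
and call it a class of \emph{level $k$}. Bad samples can be enumerated, so the classes of each level form a uniformly closed sequence. At level 0 we have $K(P,\mathcal Y)=P$. At level $v+1$ the empty sample is bad, so all classes of this level are empty.

We claim that if $k\le v$ and $f$ is a non-isolated member of a class $K=K(P,\mathcal Y)$ of level $k$, then $f$ belongs to a class of level $k+1$. Apply Lemma~\ref{lem_spread} to $K\subseteq P$ with $\delta=\varepsilon_k/(v+1)$. For each $j\in[r]$, choose $z_j$ with $g_j(z_j)\ne f(z_j)$. Let $\mathcal Y'$ list the tuples $(Y,z_j)$, one for each entry $Y$ of $\mathcal Y$ and each $j\in[r]$.

Take any sample $S$ of length at most $v-k$ that is consistent with $f$. The fraction of $j$ for which $g_j$ is inconsistent with $S$ is at most $|S|\delta\le\varepsilon_k$. Consider any other $j$. The samples $S(z_j,0)$ and $S(z_j,1)$ have length at most $v+1-k$. One of them is consistent with $f\in K$ and the other with $g_j\in K$, so neither is bad for $\mathcal Y$. Hence all but a $2\varepsilon_k$-fraction of the entries $Y$ are shattered by both $P_{S(z_j,0)}$ and $P_{S(z_j,1)}$. For these $Y$, the class $P_S$ shatters $(Y,z_j)$. Altogether, the fraction of $\mathcal Y'$ not shattered by $P_S$ is at most $3\varepsilon_k=\varepsilon_{k+1}$. So $f\in K(P,\mathcal Y')$, as claimed.

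For $k=0,\ldots,v$, let $L_k$ be the learner of Lemma~\ref{lem_enum}(b) for the classes of level $k$. Given a stream $Z$ as in the statement, take the largest $k$ such that some class of level $k$ contains a function consistent with $Z$. It exists and is at most $v$. By the claim, a function consistent with $Z$ is isolated in each class of level $k$ that contains it. Therefore $L_k$ settles on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_bc}]
We may assume that $H$ is effectively closed. Then every stream for $H$ is consistent with a member of $H$. Proposition~\ref{prop_bc} for the constant sequence $P_n=H$ gives $v+1$ learners. For the sequence of Lemma~\ref{lem_peel}, whose classes have VC dimension at most $d-1$, it gives $d$ learners.
\end{proof}

\section{Explanatory identification}

\begin{thm}\label{thm_ex}
If $\eldim(H)\le d$, where $d\ge1$, then $\teamex(H)\le 2^d-1$.
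\end{thm}

To apply Lemma~\ref{lem_enum}(a), we must be able to go up one level whenever a class contains the target and just one other function. The following structure makes this possible.

Let $(g_s)_{s\in\{0,1\}^m}$ be a family of functions, or of binary strings of equal length, not necessarily distinct. Its \emph{column} at $x$ is the Boolean function $s\mapsto g_s(x)$. We call the indices $s$ \emph{vertices}. We write $\zero$ for the all-0 vertex and $e_i$ for the vertex with a single 1 in position $i$. A non-empty set $C$ of Boolean functions on $\{0,1\}^m$ is a \emph{pattern of dimension $m$} if
\begin{enumerate}
\item[(P1)] for all $u\in C$, $0\le i\le m$ and $\tau\in\{0,1\}^{m-i}$, the function $s\mapsto u(s_1\ldots s_i\tau)$ belongs to $C$;
\item[(P2)] for every $i\in[m]$ there is $u\in C$ with $u(e_i)\ne u(\zero)$.
\end{enumerate}
A family is an \emph{$m$-cube} if its set of columns is a pattern of dimension $m$. Its \emph{corner} is $g_{\zero}$. Any single function is a 0-cube.

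\begin{prop}\label{prop_ex}
Let $(P_n)$ be a uniformly closed sequence of classes, none of which contains an $r$-cube, where $r\ge1$. Then $\teamex(\bigcup_n P_n)\le r$.
\end{prop}
\begin{proof}
Let $P$ be one of the classes $P_n$, and let $Q=(\sigma_s)$ be an $m$-cube of finite strings, with pattern $C$. Consider the families $(g_s)$ of members of $P$ such that each $g_s$ extends $\sigma_s$ and all columns belong to $C$. These families are $m$-cubes with pattern exactly $C$. Let $K(P,Q)$ be the set of their corners, and call it a class of \emph{level $m$}.

The families in question form an effectively closed subset of a finite power of $\{0,1\}^\N$, uniformly in $n$ and $Q$. By compactness, its projection $K(P,Q)$ is closed, and we can enumerate the samples that are consistent with no corner. So the classes of each level form a uniformly closed sequence. Moreover, the corner of any $m$-cube in $P$ belongs to a class of level $m$: as $Q$, take initial segments long enough to display all columns.

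Suppose that $K(P,Q)$ contains distinct functions $f$ and $f'$, which are the corners of families $(g_s)$ and $(g'_s)$ as above. Put $h_{s0}=g_s$ and $h_{s1}=g'_s$. We check that this is an $(m+1)$-cube with corner $f$. Both families extend $Q$. Hence every $u\in C$, viewed as a function that ignores the last variable, is a column of the new family. If we take any column of the new family and fix a non-empty final segment of its variables, we obtain a member of $C$. This gives (P1). Property (P2) is inherited from $C$ for $i\le m$, and it follows from $f\ne f'$ for $i=m+1$.

For $m=0,\ldots,r-1$, let $M_m$ be the machine of Lemma~\ref{lem_enum}(a) for the classes of level $m$. Given $f\in\bigcup_nP_n$, take the largest $m\le r-1$ such that $f$ belongs to a class of level $m$. Classes of level $r$ are empty, so $f$ belongs to no class of level $m+1$. By the previous paragraph, every class of level $m$ that contains $f$ equals $\{f\}$. Thus $M_m$ identifies $f$.
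\end{proof}

It remains to bound the dimension of a cube. We say that a vertex is \emph{supported on} $F\subseteq[m]$ if all its ones are in $F$. The vertices supported on $F$ form an $|F|$-cube, which we call the \emph{subcube on $F$}. Indeed, (P2) is immediate, and for (P1) we pad $\tau$ with zeros. For $b\in\{0,1\}$, the vertices with $s_m=b$ form the \emph{face} $b$. By (P1), the columns of either face are exactly the columns of the cube that ignore $s_m$. Face 0 is the subcube on $[m-1]$, so both faces are $(m-1)$-cubes.

For a column $u$, put $u_l(s)=u(s_1\ldots s_l0\ldots0)$. This is again a column.

\begin{lem}\label{lem_greedy}
Let $u$ be a column of an $m$-cube, and let $I\subseteq[m]$. There are a partition $I=F\sqcup N$ and, for each $j\in N$, a vertex $r_j$ supported on $I\cap[j]$, such that
\begin{enumerate}
\item[(i)] $u$ is constant on the subcube on $F$;
\item[(ii)] for $j,l\in N$, we have $u_l(r_j)\ne u(\zero)$ if and only if $j\le l$;
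\item[(iii)] for $l\in N$, the column $u_l$ equals $u(\zero)$ on the subcube on $I\setminus(N\cap[l])$.
\end{enumerate}
\end{lem}
\begin{proof}
Start with $F=N=\varnothing$ and go through $j\in I$ in increasing order. If $u$ is constant on the subcube on $F\cup\{j\}$, add $j$ to $F$. Otherwise add $j$ to $N$, and let $r_j$ be a vertex of that subcube with $u(r_j)\ne u(\zero)$. This ensures (i). If $j\le l$, then $u_l(r_j)=u(r_j)$. Now let $s$ be either $r_j$ with $j>l$ or a vertex as in (iii). Then $s_1\ldots s_l0\ldots0$ is supported on $F$, so $u_l(s)=u(\zero)$.
\end{proof}

\begin{lem}\label{lem_cube}
A class that contains a $(2^e-1)$-cube has Littlestone dimension at least $e$.
\end{lem}
\begin{proof}
We use induction on $e$, the case $e=0$ being trivial. Let $e\ge1$, $k=2^{e-1}$ and $m=2k-1$. Each column divides the functions of an $m$-cube $(g_s)$ into two sides. It is enough to find a column such that each side contains a $(k-1)$-cube or a ladder of length $k$. Apply Lemma~\ref{lem_greedy} with $I=[m]$ to every column $u$, and denote the resulting sets by $F(u)$ and $N(u)$.

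Assume first that $|N(u)|\ge k$ for some $u$. Let $j_1<\dots<j_k$ be the first $k$ elements of $N(u)$, and consider the column $u_{j_k}$. By (ii), the functions at the vertices $r_{j_1},\ldots,r_{j_k}$ form a ladder, and they lie on the side where this column differs from $u(\zero)$. By (iii), the other side contains a subcube of dimension $m-k=k-1$.

Assume now that $|N(u)|\le k-1$ for all $u$. Take a column $w$ with $w(e_m)\ne w(\zero)$. For $b\in\{0,1\}$, let $w^b$ be the column obtained from $w$ by fixing the last variable to $b$. The set $F(w^b)\setminus\{m\}$ has at least $m-(k-1)-1=k-1$ elements. By (i), on the subcube of face $b$ on this set, $w$ is constant and equals $w^b(\zero)$. Since $w^0(\zero)=w(\zero)\ne w(e_m)=w^1(\zero)$, each side of $w$ contains a $(k-1)$-cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_ex}]
We may assume that $H$ is effectively closed. Write $H=\bigcup_nP_n$ as in Lemma~\ref{lem_peel}. By Lemma~\ref{lem_cube}, no $P_n$ contains a $(2^d-1)$-cube, so Proposition~\ref{prop_ex} applies with $r=2^d-1$.
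\end{proof}

The computability theorem of~\cite{DKS} was used only in Lemma~\ref{lem_peel}. Without that lemma we still get a team of $2^{d+1}-1$ machines, and hence another proof of their theorem.

\section{Optimality of the bounds}

For $d=1$ our bounds are attained by any non-empty class to which they apply. The remaining cases are covered by the following theorem.

\begin{thm}\label{thm_lower}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] There is a class $H$ with $\eldim(H)=d$, $\evc(H)=d-1$ and $\teambc(H)=d$.
\item[(b)] There is a class $H$ with $\eldim(H)=d$ and $\teamex(H)=2^d-1$.
\end{enumerate}
\end{thm}

As in~\cite[Section 4]{DKS}, each opponent is defeated on a block of its own. Fix a computable pairing bijection $\langle\cdot,\cdot\rangle$, and call $\{\langle e,x\rangle\mid x\in\N\}$ the $e$th \emph{block}. For a function $g$, let $g^{(e)}$ equal $g(x)$ at $\langle e,x\rangle$ and 0 outside the $e$th block. The \emph{sum} of classes $G_0,G_1,\ldots$ consists of the all-0 function and all $g^{(e)}$ with $g\in G_e$. Its Littlestone dimension is at most $1+\sup_e\ldim(G_e)$, since a learner can predict 0 until its first mistake reveals the block.

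\begin{lem}\label{lem_sum}
Fix $m\ge1$ and one of the criteria EX and BC. Suppose that, from any $m$ inference machines, we can compute an effectively closed class $G$ containing a function that none of them identifies. Then some sum of such classes $G$ is effectively closed and is not identified by any team of $m$ machines.
\end{lem}
\begin{proof}
Consider the $e$th $m$-tuple of partial computable maps from strings to programs. We make each map $M$ of the tuple total in the usual way. Let $M'(\sigma)=M(\rho)$, where $\rho$ is the longest prefix of $\sigma$ such that $M$ halts on all prefixes of $\rho$ within $|\sigma|$ steps. If there is no such $\rho$, output a default program. If $M$ is total, then $M'$ identifies every function that $M$ does.

Next, define a machine $M''$. Given $g\seg\ell$, it runs $M'$ on the longest initial segment of $g^{(e)}$ that $g\seg\ell$ determines, and composes the resulting program with $x\mapsto\langle e,x\rangle$. If $M'$ identifies $g^{(e)}$, then $M''$ identifies $g$. Let $G_e$ be the class computed from the $m$ machines $M''$. The sum of the classes $G_e$ defeats every team of size $m$. A function lies outside this sum exactly when it has ones in two blocks, or has a one in some block $e$ and its restriction to that block is not in $G_e$. So the sum is effectively closed.
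\end{proof}

Both constructions of $G$ run in stages and share the following \emph{schedule}. The $m$ machines occupy positions $1,\ldots,m$, one machine per position. At each stage, the least position that asks for attention, if there is one, \emph{acts}. When position $i$ acts, the occupants of earlier positions stay where they are. Position $i$ passes to the next of the remaining $m-i+1$ machines, in the cyclic order of their indices. The other machines fill the later positions in increasing order.

Let $i^*$ be the least position that acts infinitely often, or $m+1$ if there is none. Call a stage \emph{late} if it comes after all actions of the positions below $i^*$. Each machine is then of one of two kinds. A \emph{resting} machine stays, at late stages, in a position below $i^*$ that never asks for attention. An \emph{active} machine occupies position $i^*$ during infinitely many of its actions.

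\begin{proof}[Proof of Theorem~\ref{thm_lower}(a)]
Let $m=d-1$, and let $X_1,\ldots,X_m$ be the residue classes modulo $m$. Given $m$ machines, we maintain a function $c$, initially all-0, and pointers $n_1,\ldots,n_m$, initially 0.

At stage $t$, position $i$ with occupant $M$ asks for attention if there are $\ell$ and $x\in X_i$ such that $n_i\le\ell\le x<t$ and the program $M(c\seg\ell)$ outputs 0 on $x$ within $t$ steps. To act, we take the least such pair, set $c(x)=1$, and set $n_j=t$ for all $j\ge i$. Note that $c$ always vanishes on $X_i\cap[n_i,\infty)$. Let $f$ be the pointwise limit of $c$.

Let $G$ consist of the functions that, at the end of every stage $t$ and for every $i$, agree with $c$ on $X_i\cap[0,n_i)$ and have at most one 1 in $X_i\cap[n_i,t)$. This class is effectively closed. It contains $f$, because $c$ never changes again on $X_i\cap[0,n_i)$, and the first change on $X_i\cap[n_i,t)$ moves $n_i$ past $t$.

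No machine BC-identifies $f$. Suppose that a machine $M$ resting in position $i$ does. Take $\ell$ beyond the final value of $n_i$ such that $M(f\seg\ell)$ computes $f$, and take $x\in X_i$ with $x\ge\ell$. Then $f(x)=0$, so position $i$ asks for attention at all sufficiently large stages, a contradiction. Now let $M$ be active. When $i^*$ acts at a late stage $t$, the string $c\seg t$ becomes final. If $M$ is the occupant, this makes $M(f\seg\ell)$ wrong at $x$. As $\ell\ge n_{i^*}$ and this pointer tends to infinity, $M$ outputs a wrong program infinitely often.

Let $U$ be the union of the sets $X_i\cap[n_i,\infty)$ over the pointers that reach a final value $n_i$. All members of $G$ coincide outside $U$, and each of them has at most one 1 in each $U\cap X_i$. Predicting the common value outside $U$ and 0 on $U$ causes at most $m$ mistakes, so $\ldim(G)\le m$.

Lemma~\ref{lem_sum} now gives an effectively closed class $H$ with $\ldim(H)\le d$ and $\teambc(H)\ge d$. Consider a tuple of length at least 2 that is shattered by $H$. It lies in a single block, where $H$ restricts to a class $G$ together with the all-0 function. It contains no point outside $U$, since at such a point one of the two labels is taken by at most one of these functions. It also contains at most one point of each $U\cap X_i$. So the VC dimension of $H$ is at most $d-1$. By Theorem~\ref{thm_bc}, all three bounds are equalities.
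\end{proof}

For part (b), we show that Proposition~\ref{prop_ex} is tight for every pattern. Part (b) itself needs only a case in which $G$ comes from a tree of bounded width. Lower bounds for such trees go back to~\cite{CKKK}. The general case is used in Section~\ref{sec_threshold}.

\begin{lem}\label{lem_diag}
Let $C$ be a pattern of dimension $m\ge1$. From any $m$ inference machines we can compute an effectively closed class $G$ such that
\begin{enumerate}
\item[(i)] some $f\in G$ is EX-identified by none of the machines;
\item[(ii)] for all $z_1,\ldots,z_n\in\N$ there are $w_1,\ldots,w_n\in C$ such that every word $g(z_1)\ldots g(z_n)$ with $g\in G$ equals $w_1(s)\ldots w_n(s)$ for some vertex $s$.
\end{enumerate}
\end{lem}
\begin{proof}
By (P2) and (P1), for every $i\in[m]$ there is $u^i\in C$ that depends only on $s_1,\ldots,s_i$ and satisfies $u^i(e_i)\ne u^i(\zero)$. We maintain strings $\sigma_s$, $s\in\{0,1\}^m$, of a common length. Initially they are empty, and all positions are \emph{unset}. Stage $t$ has two steps.
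\begin{enumerate}
\item Let $\ell$ be the current length. For each $u\in C$, append a new coordinate whose column is $u$. Then set every unset position $i$ as follows. Put $\ell_i=\ell$, let $x_i$ be the new coordinate with column $u^i$, and let $p_i$ be the output of the occupant on $\sigma_{\zero}\seg\ell$.
\item Position $i$ asks for attention if (A) its occupant outputs a program other than $p_i$ on some prefix of $\sigma_{\zero}$ of length at least $\ell_i$, or (B) $p_i$ outputs $\sigma_{\zero}(x_i)$ on $x_i$ within $t$ steps. To act, let $\tau=0^{m-i+1}$ if (A) holds and $\tau=10^{m-i}$ otherwise. Simultaneously replace every $\sigma_s$ by $\sigma_{s_1\ldots s_{i-1}\tau}$, and unset positions $i,\ldots,m$.
\end{enumerate}
Let $G$ consist of the functions that, at the end of every stage, extend one of the strings $\sigma_s$. It is effectively closed. By (P1), all columns of $(\sigma_s)$ belong to $C$ at all times, which gives (ii).

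When position $i$ is set, the columns below $\ell_i$ ignore $s_i,\ldots,s_m$, and the column at $x_i$ is $u^i$. Actions of later positions change none of these columns. Therefore, right after position $i$ acts, its former occupant outputs $p_i$ on $\sigma_{\zero}\seg\ell_i$, and one of two things holds. In case (A), the machine changes its guess further along $\sigma_{\zero}$. Otherwise $\sigma_{\zero}$ has been replaced by $\sigma_{e_i}$, so $p_i$ is now wrong at $x_i$.

Right after a late action of $i^*$, all $\sigma_s$ with $s_1=\dots=s_{i^*-1}=0$ coincide. Subsequent actions replace strings of this kind only by strings of the same kind. So all later values of $\sigma_{\zero}$ extend the present one. If $i^*=m+1$, then at late stages $\sigma_{\zero}$ is only extended. In both cases $\sigma_{\zero}$ converges to a function $f$. We have $f\in G$, because each string of a stage extends a string of every earlier stage.

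A machine resting in position $i$ converges on $f$ to $p_i$, since (A) fails at all late stages. This program does not output $f(x_i)$ on $x_i$, since (B) fails as well. An active machine makes, on arbitrarily long prefixes of $f$, guesses that are wrong or are later changed. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}(b)]
Let $m=2^d-2$. The two constants and the functions $s_1\vee\dots\vee s_i$, $i\in[m]$, form a pattern of dimension $m$. Their values at a vertex depend only on the position of its first 1, if there is one. By Lemma~\ref{lem_diag}(ii), the resulting classes $G$ have at most $m+1<2^d$ members, so $\ldim(G)\le d-1$. Lemma~\ref{lem_sum} gives an effectively closed class $H$ with $\ldim(H)\le d$ and $\teamex(H)\ge2^d-1$. By Theorem~\ref{thm_ex}, both bounds are equalities.
\end{proof}

Proposition~\ref{prop_pitt} turns these results into exact probabilities.

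\begin{cor}
Let $d\ge1$. The largest $p$ such that every class of effective Littlestone dimension at most $d$ is identified with probability $p$ is $1/d$ for BC and $1/(2^d-1)$ for EX.
\end{cor}

\begin{cor}
Let $d\ge1$. Every class $H$ with $\eldim(H)\le d$ has $d$ computable learners such that, on every stream for $H$, one of them halts with the right prediction in all but finitely many rounds. For some such $H$, no $d-1$ computable learners have this property.
\end{cor}
\begin{proof}
The first claim follows from Theorem~\ref{thm_bc}. For the second, we use the standard passage from prediction to identification (see~\cite{CaseSmith}). Suppose that $L(f\seg x,x)=f(x)$ for all large $x$. Given $f\seg\ell$, output the program that starts with this string and keeps extending it by the predictions of $L$. This BC-identifies $f$, so Theorem~\ref{thm_lower}(a) applies.
\end{proof}

\section{Teams and the effective threshold dimension}\label{sec_threshold}

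The effective Littlestone and threshold dimensions are finite for the same classes~\cite{DKS}. The size of an EX-team, which can be exponential in the first, is only polynomial in the second.

\begin{thm}\label{thm_threshold}
\begin{enumerate}
\item[(a)] If $\etdim(H)\le t$, where $t\ge1$, then $\teamex(H)\le(t-1)^2+1$.
\item[(b)] For every $k\ge2$ there is a class $H$ with $\etdim(H)<2^{k+1}$ and $\teamex(H)\ge(k-2)2^k+3$.
\end{enumerate}
\end{thm}
\begin{proof}
A \emph{chain of length $n$} in a pattern is a sequence of columns $w_1,\ldots,w_n$ such that each word $0^i1^{n-i}$, $0\le i\le n$, equals $w_1(s)\ldots w_n(s)$ for some vertex $s$. The columns of a chain are distinct and non-constant, and any subsequence of a chain is a chain.

For (a), we first show by induction on $q$ that a pattern with no chain longer than $q$ has dimension $m\le q^2$. We may assume that $m\ge1$. Take a column $w$ with $w(e_m)\ne w(\zero)$. It is a chain by itself, so $q\ge1$. Fixing the last variable of $w$ in the two possible ways gives columns $a$ and $b$, named so that $a(\zero)=1$ and $b(\zero)=0$.

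Apply Lemma~\ref{lem_greedy} to $b$ and $I=[m-1]$, obtaining $F'$ and $N'=\{j_1<\dots<j_p\}$. The columns $b_{j_1},\ldots,b_{j_p},w$ form a chain. Indeed, the vertices $\zero$ and $e_m$ give the words $0^{p+1}$ and $0^p1$, in some order. The vertex $r_{j_i}$, with its last bit set to the value that defines $b$, gives $0^{i-1}1^{p-i+2}$. Hence $|N'|\le q-1$. Next, apply the lemma to $a$ and $I=F'$, obtaining $F$ and $N''$. The same argument, with 0 and 1 exchanged and the order of the columns reversed, gives $|N''|\le q-1$.

On the subcube on $F$ we have $a=1$ and $b=0$. So at each of its vertices we can give $w$ either value by choosing the last bit. A chain of this subcube is given by columns that ignore the last variable, and appending $w$ makes it a longer chain of the whole pattern. By induction, $|F|\le(q-1)^2$. Therefore
\[
m=1+|N'|+|N''|+|F|\le1+2(q-1)+(q-1)^2=q^2.
\]

Now assume, as we may, that $H$ is effectively closed. Cover it by the singleton of the all-0 function and the classes $H^x_1$, $x\in\N$. If a cube in $H^x_1$ had a chain of length $t$, at points $x_1,\ldots,x_t$, then $H$ would realize all $t+1$ thresholds on $(x_1,\ldots,x_t,x)$. So all cubes in the covering classes have dimension at most $(t-1)^2$, and Proposition~\ref{prop_ex} applies.

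For (b), let $C$ be a pattern of dimension $m$ with no chain longer than $q$. We build a pattern of dimension $q+2m$ with no chain longer than $2q+2$. Its variables are $y\in\{0,1\}^q$, $s\in\{0,1\}^m$ and $s'\in\{0,1\}^m$, in this order. Put $o_j=y_1\vee\dots\vee y_j$, with $o_0=0$. The columns are of four types:
\[
o_j,\qquad \lnot o_j,\qquad \lnot o_q\wedge u(s),\qquad o_q\vee u(s')\qquad(0\le j\le q,\ u\in C).
\]
Fixing a final segment of the variables that does not reach $y$ preserves the type of a column. Fixing a longer one gives a column of one of the first two types. Thus (P1) holds. Property (P2) is witnessed by the first, third and fourth types.

A chain has at most $q$ columns of each of the first two types. Suppose that its columns of the third type come from $u^1,\ldots,u^n\in C$, in this order. The words of this subchain that end in 1 occur only where $o_q=0$. So $u^1,\ldots,u^{n-1}$ is a chain in $C$, and $n\le q+1$. Symmetrically, there are at most $q+1$ columns of the fourth type. Columns of the first and third types are never both 1, and columns of the second and fourth types are never both 0. Hence a chain uses at most one type from each of these two pairs, and its length is at most $2q+2$.

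Start with the two constants, for which $m=q=0$, and repeat this step $k$ times. We obtain a pattern of dimension $m=(k-2)2^k+2$ with no chain longer than $q=2^{k+1}-2$. Lemmas~\ref{lem_diag} and~\ref{lem_sum} turn it into an effectively closed class $H$ with $\teamex(H)\ge m+1$. Suppose that $H$ realizes all thresholds on some $t$-tuple. The tuple lies in one block $e$, since its all-1 labeling is realizable. Every threshold contains a 1, so all of them are realized by $G_e$. Dropping the last point and applying Lemma~\ref{lem_diag}(ii), we get a chain of length $t-1$. Thus $t\le q+1<2^{k+1}$.
\end{proof}

We leave open where, between $t\log t$ and $t^2$, the worst-case team size lies.

\end{document}
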